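# One Row at a Time: A Short Proof that Sparse Factorizations Survive Projection

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of a theorem of Sharan, Tai, Bailis and Valiant: a low-rank factorization with a random sparse factor is the sparsest one, both before and after projection by an expander. The original proof works through the columns of the projected factor, which are dependent. We work with its rows, which remain independent. This replaces a grouping procedure, three inductions and an analysis of conditional densities by one elementary fact: a random vector avoids a fixed proper subspace. The same argument proves both parts of the theorem, with explicit constants.

## 1 Introduction

Why should the sparsest factorization of a matrix still be the sparsest after the matrix is compressed? Suppose that $M = WH$, where $H \in \mathbb{R}^{r\times n}$ has $k$ random non-zero entries in each row. Sharan et al. [1] propose to learn $H$ by factorizing the smaller matrix $\tilde M = MP^T$, where $P \in \{0,1\}^{d\times n}$ has $p$ ones per column, and then applying compressive sensing. The method depends on finding the particular factor $\tilde H = HP^T$. Their main theorem says that this factor is singled out by its sparsity when $P$ is an expander and $d = \Omega(p(r+k))$.

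The difficulty is cancellation. The coefficients of a combination of rows of $\tilde H$ can be chosen after seeing $\tilde H$, so as to create as many zeros as possible. Each entry of $H$ feeds into $p$ columns of $\tilde H$, so these columns are dependent. The proof in [1] sorts the columns into groups, follows their left null space by induction on the groups, and controls the distribution of the entries conditioned on the linear relations imposed so far.

**Our contributions.** We show that this dependence never has to be analyzed. Projection acts on each row of $H$ separately, and we compare a single row with the span of the others. It follows that a combination of $s$ rows loses at most $p(s-1)$ entries to cancellation (Lemma 2). One union bound on the supports (Lemma 1) then gives the theorem. Table 1 compares the two proofs.

We obtain all of Theorem 1 of [1], and we use no outside result beyond elementary linear algebra and probability. The conclusion holds for any continuous distribution of the entries, for any $p$, and for all suitable expanders simultaneously.

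**Table 1:** The ingredients of the two proofs.

| Step | Sharan et al. [1] | This paper |
|---|---|---|
| Size of the supports | Expansion of the support graph, composed with that of $P$ (their Lemmas 1, 4, 5) | One union bound (Lemma 1) |
| Cancellation in $\tilde H$ | Column groups, two inductions, conditioning on linear relations (their Lemma 2, Proposition 1) | One row against the others (Lemma 2) |
| Cancellation in $H$ | A third induction (their Lemma 6) | The case $P = I$ |
| Final estimate | Separate cases for small and large sets of rows (their Lemma 3) | One line |

## 2 Related Work

**Compressed Factorization.** The theorem we prove is due to Sharan et al. [1]. A later version of their paper [2] states the projected case for a random $P$ and continuous entries, and follows the same outline. We recover that form in Appendix A. We know of no other proof of the projected case.

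**Dictionary Learning.** Spielman, Wang and Wright [3] proved uniqueness without projection, in a model with independent entries. They reduce the problem to finding the sparsest vectors in a row space, and they estimate support and cancellation separately. Both ideas are used in [1], and we keep both. Our Lemma 1 is the standard first-moment calculation for expanders (see [4], and Lemma 5 of [1]). We ask $s$ rows to cover only about $k+s$ columns, rather than about $ks$, which lets us treat every $s$ in the same way.

**Generic Matrices.** For a matrix with independent continuous non-zero entries, sparse vectors in the row space are governed by matchings; see McCormick [5] and Zhong and Zhao [6]. That theory applies to $H$, but not directly to $\tilde H$. Closer to our Lemma 2 is the principle, going back to Rado [7] and Lovász [8], that generic vectors drawn from given subspaces are dependent only if some of those subspaces together span too few dimensions. Exposing one row against the span of the others is a standard device in random matrix theory, going back to Komlós [9]. Our contribution is to apply these ideas to the projected factor after erasing the support of a candidate sparse vector. We prove what we need directly.

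## 3 Our Approach

Write $h_1,\dots,h_r \in \mathbb{R}^n$ for the rows of $H$, viewed as column vectors. The rows of $\tilde H$ are then $Ph_1,\dots,Ph_r$. Given a combination $v$ of $s$ of them, we proceed in three steps.

1. Erase the coordinates where $v$ is non-zero. The $s$ rows become linearly dependent.
2. Deduce from independence that the columns of $P$ used by these rows now have rank at most $s-1$.
3. Observe that $p$-sparse vectors of rank at most $s-1$ touch at most $p(s-1)$ coordinates.

Step 2 uses the following fact. We call a distribution *continuous* if it has no atoms.

**Fact 1.** *A random vector with independent continuous coordinates lies in a fixed proper subspace with probability zero.*

Indeed, the subspace lies in a hyperplane, and the equation of that hyperplane determines one coordinate from the others.

### 3.1 Requirements on the projection matrix $P$

Let $P_j$ be the $j$th column of $P$, and for $A \subseteq \{1,\dots,n\}$ let $N(A) = \bigcup_{j\in A}\operatorname{supp}(P_j)$. We call $P \in \{0,1\}^{d\times n}$ *admissible* if all its columns have the same number $p \ge 1$ of ones and

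$$|N(A)| \ge \tfrac45\, p\,|A| \qquad \text{whenever } |A| \le 2(r+k). \tag{1}$$

The identity matrix is admissible, with $p=1$.

The matrices of [1] are also admissible. They satisfy the inequality in (1) for all $|A| \le d/(pe^5)$. The hypothesis $d = \Omega(p(r+k))$ is made explicit in Lemma 3 of [1] as $d \ge 400p(r+k)$, and $400/e^5 > 2$. Since $d<n$ in that paper, its hypotheses also give $n > 400(r+k)$.

## 4 Guarantees for sparse factorization

A *rank $r$ factorization* is a product $W'H'$ in which $H'$ has $r$ rows. Permuting or rescaling those rows, and adjusting $W'$ to match, does not change the number $\|H'\|_0$ of non-zero entries. As is implicit in [1], we regard factorizations related in this way as the same. We impose no sign constraints, so non-negative factorizations are included.

By Section 3.1, the following statement contains Theorem 1 of [1], with $C = 30$ and $\beta = 1$.

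**Theorem 1.** *Let $k \ge 30$ and $n \ge 200(r+k)$. Let $M = WH$, where $W \in \mathbb{R}^{m\times r}$ has full column rank and $H = B\odot Y$ is an entrywise product. Suppose that the rows of $B \in \{0,1\}^{r\times n}$ are independent and uniform among vectors with exactly $k$ ones, and that the entries of $Y$ are continuous and independent of each other and of $B$. Then, with failure probability at most $re^{-k}/n$, both of the following hold.*

- *(a) Every rank $r$ factorization $M = W'H'$ other than $WH$ has $\|H'\|_0 > \|H\|_0$.*
- *(b) For every admissible $P$, with $\tilde M = MP^T$ and $\tilde H = HP^T$, every rank $r$ factorization $\tilde M = W'H'$ other than $W\tilde H$ has $\|H'\|_0 > \|\tilde H\|_0$.*

*Proof.* Part (a) is the case $P=I$ of Part (b). For Part (b), it suffices to show that, with the stated probability, every admissible $P$ satisfies

$$Ph_i \ne 0 \ \text{ for all } i, \qquad\text{and}\qquad \Big\|\sum_i x_i Ph_i\Big\|_0 > kp \ \text{ whenever } \|x\|_0 \ge 2. \tag{2}$$

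To see this, note that (2) makes the rows of $\tilde H$ linearly independent. Since $W$ has a left inverse, $\tilde M = W\tilde H$ has the same $r$-dimensional row space as $\tilde H$. If $\tilde M = W'H'$, the span of the $r$ rows of $H'$ contains this space, so they form a basis of it. Those rows of $H'$ that are multiples of rows of $\tilde H$ are therefore non-zero multiples of distinct rows. By (2), each remaining row of $H'$ has more than $kp$ non-zero entries, whereas each row of $\tilde H$ has at most $kp$. Hence $\|H'\|_0 > \|\tilde H\|_0$ unless no row remains, in which case the two factorizations are the same.

We prove (2) with two lemmas, the first about $B$ and the second about $Y$. Let $T_i$ be the support of the $i$th row of $B$, and let $T_S = \bigcup_{i\in S}T_i$.

**Lemma 1.** *With failure probability at most $re^{-k}/n$, every set $S$ of $s\ge 2$ rows has $|T_S| > \frac54(k+s)$.*

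*Proof.* Fix $2 \le s \le r$ and put $t = \lfloor \frac54(k+s)\rfloor$. Then $t \le \frac54 ks(\frac12+\frac1{30}) = \frac23 ks$, so $ks-t-s \ge \frac{3}{10}ks$. Also $t/n \le 1/160 < e^{-5}$. Each $T_i$ lies in a given set of $t$ columns with probability $\binom tk/\binom nk \le (t/n)^k$. So the probability that some $s$ rows have $|T_S| \le t$ is at most

$$\binom rs\binom nt\Big(\frac tn\Big)^{ks} \le \Big(\frac{ert}{sn}\Big)^s e^t\Big(\frac tn\Big)^{ks-t-s} \le \Big(\frac{ekr}{n}\Big)^s e^{2ks/3-3ks/2} \le \Big(\frac{re^{-k/2}}{n}\Big)^s,$$

where we used $\binom ab \le (ea/b)^b$ and $ek \le e^{k/3}$. The sum over $s\ge2$ is at most $2(r/n)^2e^{-k} \le re^{-k}/n$. □

The second lemma bounds cancellation. It does not use expansion.

**Lemma 2.** *With probability one, the following holds for every binary matrix $P$ with $n$ columns and $p$ ones per column, and every non-empty set $S$ of rows. If $v = \sum_{i\in S}x_iPh_i$ with all $x_i \neq 0$, then*

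$$\|v\|_0 \ge |N(T_S)| - p(|S|-1).$$

*Proof.* Fix a binary matrix $Q$ with $n$ columns, a set $S$ and an index $i\in S$. Let $V_i = \operatorname{span}\{Qh_l : l\in S,\ l\ne i\}$. We claim that, with probability one,

$$Qh_i\in V_i \quad\Longrightarrow\quad Q_j\in V_i \ \text{ for all } j\in T_i. \tag{3}$$

Condition on $B$ and on all rows of $H$ other than $h_i$. The vectors $h$ supported on $T_i$ with $Qh\in V_i$ then form a fixed subspace of $\mathbb{R}^{T_i}$. If it is proper, $h_i$ almost surely avoids it by Fact 1. Otherwise it contains the unit vector $e_j$ for each $j\in T_i$, so $Q_j \in V_i$. This proves the claim. There are only countably many triples $(Q,S,i)$, so almost surely (3) holds for all of them at once. We may therefore choose $Q$ after seeing $H$.

Given $P$ and $v$, let $Q$ be $P$ with the rows indexed by $\operatorname{supp}(v)$ set to zero. Then

$$\sum_{i\in S}x_i\,Qh_i = 0.$$

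So the vectors $Qh_i$, $i\in S$, span a space $V$ of dimension at most $|S|-1$, and each of them lies in the span of the others. By (3), all the columns $Q_j$, $j\in T_S$, lie in $V$. These columns are thus spanned by at most $|S|-1$ of their number, each with at most $p$ non-zero entries. The union of their supports consequently has size at most $p(|S|-1)$. That union is exactly $N(T_S)\setminus\operatorname{supp}(v)$. □

It remains to deduce (2) from the conclusions of the two lemmas. Let $P$ be admissible. Lemma 2 with $S=\{i\}$ gives $Ph_i\ne0$. Now let $x$ have support $S$ of size $s\ge2$. By Lemma 1, $T_S$ has a subset of size $\lceil\frac54(k+s)\rceil \le 2(r+k)$. Applying (1) to this subset gives $|N(T_S)| \ge p(k+s)$, and Lemma 2 yields

$$\Big\|\sum_i x_iPh_i\Big\|_0 \ \ge\ p(k+s)-p(s-1) \ >\ kp.$$

This proves (2), and with it Theorem 1. □

## 5 Conclusion

We proved the uniqueness theorem of Sharan et al. from one union bound and one comparison of a row with the span of the others. Because projection preserves the independence of the rows, the projected problem needs no more work than the original one. Like the theorem itself, the argument concerns exact factorizations. It would be interesting to know whether a quantitative form of Fact 1 leads to a guarantee that tolerates noise.

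## References

[1] Vatsal Sharan, Kai Sheng Tai, Peter Bailis, and Gregory Valiant. There and back again: A general approach to learning sparse models. Preprint, 2017. Early version of [2].

[2] Vatsal Sharan, Kai Sheng Tai, Peter Bailis, and Gregory Valiant. Compressed factorization: Fast and accurate low-rank factorization of compressively-sensed data. In *ICML*, 2019. arXiv:1706.08146.

[3] Daniel A. Spielman, Huan Wang, and John Wright. Exact recovery of sparsely-used dictionaries. In *COLT*, 2012. arXiv:1206.5882.

[4] Shlomo Hoory, Nathan Linial, and Avi Wigderson. Expander graphs and their applications. *Bulletin of the American Mathematical Society*, 43(4):439–561, 2006.

[5] S. Thomas McCormick. *A Combinatorial Approach to Some Sparse Matrix Problems*. PhD thesis, Stanford University, 1983.

[6] Sichen Zhong and Yue Zhao. Generic cospark of a matrix can be computed in polynomial time. arXiv:1701.08925, 2017.

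[7] Richard Rado. A theorem on independence relations. *Quarterly Journal of Mathematics*, 13:83–89, 1942.

[8] László Lovász. Flats in matroids and geometric graphs. In *Combinatorial Surveys*, pages 45–86. Academic Press, 1977.

[9] János Komlós. On the determinant of (0,1) matrices. *Studia Scientiarum Mathematicarum Hungarica*, 2:7–21, 1967.

## A Guarantees for a random projection matrix

Theorem 1 of [1] assumes that $P$ is an expander, so the proof above does not need this appendix. The version in [2] draws $P$ at random, with $p$ of order $\log n$, and adds $n^{-5}$ to the failure probability. It follows from Theorem 1 and the next standard estimate.

**Proposition 1.** *Let $n\ge2$, $p\ge30\ln n$ and $d\ge400p(r+k)$. If the columns of $P \in \{0,1\}^{d\times n}$ are independent and uniform among vectors with exactly $p$ ones, then $P$ is admissible with failure probability at most $n^{-5}$.*

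*Proof.* Fix $1\le a\le2(r+k)$ and put $u=\lfloor 4pa/5\rfloor$, so that $u/d\le1/250$. The probability that some set $A$ of $a$ columns has $|N(A)|\le u$ is at most

$$n^a\binom du\Big(\frac ud\Big)^{pa} \le n^a e^u\Big(\frac ud\Big)^{pa-u} \le n^a\Big(\frac{e^4}{250}\Big)^{pa/5} \le \big(ne^{-3p/10}\big)^a \le n^{-8a},$$

since $e^4/250<e^{-3/2}$. The sum over $a\ge1$ is at most $2n^{-8}\le n^{-5}$. □
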